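# A square-root law for bounded linear extrapolation from the past in the forward-backward-forward penalty scheme

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the inclusion $0\in Ax+Dx+N_C(x)$ in a real Hilbert space, where $A$ is maximally monotone, $D$ and $B$ are monotone and Lipschitz continuous, and $C=\operatorname{zer}B$. Tongnoi used extrapolation from the past to reduce the number of evaluations of $D$ in the forward-backward-forward penalty scheme from two per iteration to one. We determine how far bounded linear extrapolation can take this saving for step sizes $\lambda_n\asymp n^{-q}$, $1/2<q<1$. Under Tongnoi's hypotheses, $O(N^{1-q/2})$ evaluations of $D$ in $N$ iterations are enough. Our main result is a matching lower bound for all linear extrapolation rules whose coefficients are fixed in advance and have bounded absolute sums. The evaluation times, the length of the memory and the variation of the coefficients are unrestricted. If such a rule uses $o(N^{1-q/2})$ evaluations, even along a subsequence, then its ergodic averages are unbounded on some infinite-dimensional problem satisfying the hypotheses. We also show that a proximal anchor, which lies outside this class, lowers the count to $O(N^{1-q})$.

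**Keywords:** Tseng's algorithm, extrapolation from the past, penalty scheme, monotone inclusion, lower bound, Fitzpatrick function.

**MSC(2020):** 47H05, 47J25, 65K15, 30D15

## 1 Introduction

Penalty schemes, which go back in this form to Attouch, Czarnecki and Peypouquet [2, 3], solve the inclusion
$$0\in Ax+Dx+N_C(x) \tag{1}$$
without projecting onto $C$. Here $A$ is maximally monotone, $D$ is monotone and $\eta^{-1}$-Lipschitz continuous, and $C\neq\emptyset$ is the set of zeros of a monotone and $\mu^{-1}$-Lipschitz continuous operator $B$. At iteration $n$ the normal cone is replaced by $\beta_nB$, and a step of size $\lambda_n$ is taken. Boţ and Csetnek [7] introduced the hypotheses
$$(H_{fitz})\begin{cases}(i)& A+N_C \text{ is maximally monotone and } \operatorname{zer}(A+D+N_C)\ne\emptyset;\\ (ii)& \sum_n\lambda_n\beta_n\Big[\sup\limits_{u\in C}\varphi_B\big(u,\tfrac p{\beta_n}\big)-\sigma_C\big(\tfrac p{\beta_n}\big)\Big]<+\infty\ \text{ for all } p\in\operatorname{ran}N_C;\\ (iii)& (\lambda_n)\in\ell^2\setminus\ell^1.\end{cases}$$
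Under these hypotheses and a step size bound, they proved weak ergodic convergence of a penalty version of Tseng's method [20]. That method evaluates $D$ and $B$ twice per iteration.

Tongnoi [19] halved this cost by reusing the values from the preceding iteration, following Popov [15] and Malitsky and Tam [13]. Under $(H_{fitz})$ and
$$\limsup_{n\to\infty}\Big(\frac{\lambda_n\beta_n}{\mu}+\frac{\lambda_n}{\eta}\Big)<\frac12, \tag{2}$$
the averages of the resulting scheme converge weakly to a solution. If $A$ is strongly monotone, the iterates converge strongly.

In the applications of [19], the operator $D$ contains the gradient of the objective and all the linear operators in it. It enters (2) only through a term that tends to zero, which suggests that a stored value of $D$ could serve for many iterations. We ask for how many.

Let $\lambda_n\asymp n^{-q}$ with $1/2<q<1$. For bounded linear extrapolation, the answer is of order $\lambda_n^{-1/2}$. The table gives the number of evaluations of $D$ in $N$ iterations. Its last column uses the exponent from the experiment in [19].

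| Scheme | Evaluations of $D$ | $q=3/4$ |
|---|---|---|
| Boţ and Csetnek [7] | $2N$ | $2N$ |
| Tongnoi [19] | $N$ | $N$ |
| Extrapolation from block averages (Corollary 7) | $O(N^{1-q/2})$ | $O(N^{5/8})$ |
| **Every bounded linear rule that always converges (Theorem 11)** | $\Omega(N^{1-q/2})$ | $\Omega(N^{5/8})$ |
| Extrapolation with a proximal anchor (Corollary 7) | $O(N^{1-q})$ | $O(N^{1/4})$ |

The upper bounds hold under $(H_{fitz})$ and (2). The lower bound covers rules whose coefficients are fixed in advance and have bounded absolute sums, and its examples are infinite-dimensional. Below the threshold, the averages of such a rule can be unbounded. Our schemes still use $B$ and the resolvent of $A$ once per iteration, and we make no claim about reducing those costs.

The following heuristic explains the exponent. A resolvent step damps a rotation of frequency $\omega$ at a rate of about $\lambda_n\omega^2/2$ per unit time. Hence a phase error in the extrapolation is amplified at frequencies well below $\lambda_n^{-1/2}$. As in the Kramers–Kronig relations [18], a causal rule with no phase error in this range must respond within time $\lambda_n^{1/2}$, that is, within $\lambda_n^{-1/2}$ iterations. Our rules vary in time and have unbounded memory, so they have no transfer function or characteristic polynomial. The proof uses the three-lines theorem and a Liouville-type theorem instead.

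The closest earlier results that we know are the following.

- Shehu [17] showed with two plane rotations that the constant $1/2$ is sharp for the constant-step method of [13]. Rotations are also the building blocks of our examples. Recent methods for hierarchical problems [6, 8] provide convergence rates, but to our knowledge they use the upper-level operator in every iteration.
- Stability and divergence of particular recursions with delayed values are studied in [1, 9, 10]. The best accuracy obtainable from a delayed oracle is studied in [21]. We have not found a divergence theorem covering all bounded linear rules, or an optimal evaluation frequency.
- Skipping evaluations with the help of a proximal anchor is the idea of the sliding methods [11, 12]. Our anchored scheme adapts that idea to (1). Theorem 11 shows that bounded linear extrapolation cannot replace the anchor.

Section 2 collects the tools. Section 3 proves the convergence results, and Section 4 proves the lower bound. Section 5 treats compositions with linear operators and image inpainting.

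## 2 Preliminaries

We use the notation of [4]. The resolvent of $A$ is $J_A=(\mathrm{Id}+A)^{-1}$, and $\operatorname{Gr}A$ is its graph. The normal cone and the support function of $C$ are $N_C$ and $\sigma_C$. We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants. We regard $\mathbb C$ as a real Hilbert space, so multiplication by $a\in\mathbb C$ is monotone exactly when $\operatorname{Re}a\ge0$.

The Fitzpatrick function of $B$ is
$$\varphi_B(u,p)=\sup_y\{\langle u,By\rangle+\langle y,p\rangle-\langle y,By\rangle\}.$$
Let $\varepsilon_n(p)$ be the $n$-th term of the series in $(H_{fitz})(ii)$. If $p\in N_C(u)$, then $\sigma_C(p)=\langle u,p\rangle$, and therefore
$$\lambda_n\langle p-\beta_nBy,\,y-u\rangle\le\varepsilon_n(p)\qquad\forall y\in\mathcal H. \tag{3}$$
Taking $y=u$ shows that $\varepsilon_n(p)\geq0$.

For a sequence $(y_n)$ we put $\tau_0=0$ and
$$\tau_N=\sum_{n=1}^N\lambda_n,\qquad z_N=\frac1{\tau_N}\sum_{n=1}^N\lambda_ny_n .$$
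The next two lemmas are standard; see [3, 19].

**Lemma 1 (Opial–Passty).** *Let $\tau_N\to\infty$ and $\emptyset\ne S\subseteq\mathcal H$. Suppose that $(\|y_n-u\|)$ converges for each $u\in S$ and that all weak cluster points of $(z_N)$ lie in $S$. Then $(z_N)$ converges weakly to a point of $S$.*

**Lemma 2.** *Let $(a_k)$ be bounded from below, $b_k\ge0$ and $(\epsilon_k)\in\ell^1$. If $a_k-a_{k-1}+b_k\le\epsilon_k$ for all large $k$, then $(a_k)$ converges and $\sum_k b_k<\infty$.*

We also need two classical facts; see [16, Theorem 12.8] and [5, Section 6.2].

**Lemma 3.** *Let $\Phi$ be an entire function.*

1. *If $\Phi$ is bounded on the strip $x_0\le\operatorname{Re}\zeta\le x_1$, then $x\mapsto\log\sup_{\operatorname{Re}\zeta=x}|\Phi(\zeta)|$ is convex on $[x_0,x_1]$.*
2. *If $\Phi$ is bounded on a line and $\sup_\zeta e^{-\epsilon|\zeta|}|\Phi(\zeta)|<\infty$ for every $\epsilon>0$, then $\Phi$ is constant.*

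## 3 Penalty schemes with extrapolation from the distant past

**Problem 1:** Let $\mathcal H$ be a real Hilbert space and $A:\mathcal H\rightrightarrows\mathcal H$ maximally monotone. Let $D,B:\mathcal H\to\mathcal H$ be monotone, with Lipschitz constants $L=\eta^{-1}$ and $\mu^{-1}$, and let $C=\operatorname{zer}B\neq\emptyset$. Find a solution of (1).

All our schemes have the following form, in which $d_n$ stands in for $Dy_n$.

> **Algorithm 1:**
>
> Initialization: choose $y_0\in\mathcal H$ and put $x_1=y_0$.
>
> For $n\ge1$ set:
> $$y_n=J_{\lambda_nA}\big(x_n-\lambda_nd_n-\lambda_n\beta_nBy_{n-1}\big),\qquad x_{n+1}=y_n+\lambda_n\beta_n(By_{n-1}-By_n).$$

Here $(\lambda_n)$ and $(\beta_n)$ are positive sequences. Given integers $0=n_0<n_1<\cdots$, define the blocks, their weights and their averages by
$$I_k=\{n_{k-1}+1,\dots,n_k\},\qquad\Lambda_k=\sum_{n\in I_k}\lambda_n,\qquad w_k=\frac1{\Lambda_k}\sum_{n\in I_k}\lambda_ny_n .$$

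> **Algorithm 2:**
>
> Initialization: choose $\kappa\in\{0,1\}$ and put $w_{-1}=w_0=y_0$, $\Lambda_0=0$.
>
> For $k\geq1$ and $n\in I_k$, perform step $n$ of Algorithm 1 with
> $$d_n=Dw_{k-1}+\frac{\Lambda_{k-1}}{\Lambda_k}(Dw_{k-1}-Dw_{k-2})+\frac{\kappa}{\Lambda_k}(y_n-w_{k-1}).$$

**Remark 4.**

1. Algorithm 2 evaluates $D$ once per block. We call the last term of $d_n$ the *anchor*. It requires no additional resolvent, since $y=J_{\lambda A}(x-ty)$ with $t\geq0$ is solved by $y=J_{\frac{\lambda}{1+t}A}\big(\frac{x}{1+t}\big)$.
2. For $\kappa=0$ and $n_k=k$, the sequence $(y_n)$ is that of [19, Algorithm 1], up to a shift of the index. The correction involving $D$ has been moved from $x_n$ into $d_n$.

Let $\bar n_k=\Lambda_k^{-1}\sum_{n\in I_k}\lambda_nn$ be the centre of $I_k$. For $k\ge2$ put $m_k=\bar n_k-\bar n_{k-1}\ge1$. We assume one of the following conditions:
$$(S_0)\qquad\kappa=0,\qquad\limsup_n\frac{\lambda_n\beta_n}\mu+\limsup_k\frac{\Lambda_k\sqrt{m_km_{k+1}}}{\eta}<\frac12;$$
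$$(S_1)\qquad\kappa=1,\qquad\limsup_n\frac{\lambda_n\beta_n}\mu<\frac12,\qquad\limsup_k\frac{\Lambda_k}{\eta}<\frac12 .$$
For blocks of length about $m$ and slowly varying steps, $(S_0)$ is (2) with $m^2\lambda_n/\eta$ in place of $\lambda_n/\eta$.

Fix numbers $\theta$ and $c$ strictly larger than the first and the second upper limit, respectively. Choose them so that $\theta+c<1/2$ under $(S_0)$, and $\theta,c<1/2$ under $(S_1)$. Put
$$\Delta_n=\|y_n-y_{n-1}\|,\quad \Sigma_k=\sum_{n\in I_k}\Delta_n^2,\quad\varrho_k=\|w_k-w_{k-1}\|,\quad V_k=\frac1{\Lambda_k}\sum_{n\in I_k}\lambda_n\|y_n-w_k\|^2 .$$
For $n\in I_k$ let $t_n=(\tau_{n_k}-\tau_{n-1})/\Lambda_k\in(0,1]$, and put
$$U_k=\sum_{n\in I_k}(1-t_n)\Delta_n^2,\qquad X_k=\varrho_k/\sqrt{m_k}.$$
For $u\in\mathcal H$ define
$$\mathcal E_n=\|x_{n+1}-u\|^2-\|x_{n+1}-y_n\|^2+\theta\Delta_n^2,\qquad\mathcal C_k=2\Lambda_k\langle Dw_k-Dw_{k-1},w_k-u\rangle,$$
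$$\mathcal D_k=\|y_{n_k}-u\|^2+\kappa\|w_k-u\|^2 .$$
Finally, define the energy $\mathcal F_k$ and the dissipation $\mathcal G_k$ by
$$\begin{aligned}(S_0):\quad&\mathcal F_k=\mathcal E_{n_k}-\mathcal C_k+cX_k^2+2cU_k,&&\mathcal G_k=(1-2\theta-2c)\Sigma_k;\\(S_1):\quad&\mathcal F_k=\mathcal E_{n_k}-\mathcal C_k+c\varrho_k^2+\|w_k-u\|^2,&&\mathcal G_k=(1-2\theta)\Sigma_k+(1-2c)\varrho_k^2+2V_k.\end{aligned}$$

**Lemma 5.** *Assume $(S_0)$ or $(S_1)$, and let $\gamma\ge0$ be such that $A-\gamma\,\mathrm{Id}$ is monotone. Let $u^*=v+Du+p$ with $v\in Au$ and $p\in N_C(u)$, and put*
$$R_n=2\lambda_n\big(\langle u^*,y_n-u\rangle+\gamma\|y_n-u\|^2\big).$$
*Then, for all large $n$ and $k$, Algorithm 2 satisfies*
$$\mathcal E_n-\mathcal E_{n-1}+(1-2\theta)\Delta_n^2+2\lambda_n\langle d_n-Du,y_n-u\rangle+R_n\le2\varepsilon_n(p), \tag{4}$$
$$\mathcal F_k-\mathcal F_{k-1}+\mathcal G_k+\sum_{n\in I_k}R_n\le2\sum_{n\in I_k}\varepsilon_n(p), \tag{5}$$
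*as well as $\mathcal E_n\ge(1-\theta)\|y_n-u\|^2$ and $\mathcal F_k\ge c'\mathcal D_k$, with a constant $c'>0$.*

*Proof.* There is $a_n\in Ay_n$ such that $x_{n+1}=x_n-\lambda_n(a_n+d_n+\beta_nBy_n)$. Insert this into the identity
$$\|x_{n+1}-u\|^2-\|x_n-u\|^2=\|x_{n+1}-y_n\|^2-\|x_n-y_n\|^2+2\langle x_{n+1}-x_n,y_n-u\rangle .$$
By $\langle a_n-v,y_n-u\rangle\ge\gamma\|y_n-u\|^2$ and (3), the last term is at most
$$2\varepsilon_n(p)-R_n-2\lambda_n\langle d_n-Du,y_n-u\rangle.$$
For large $n$ we have $\|x_n-y_{n-1}\|\le\theta\Delta_{n-1}$, so
$$\|x_n-y_n\|^2\ge\|x_n-y_{n-1}\|^2+\Delta_n^2-\theta(\Delta_{n-1}^2+\Delta_n^2).$$
This proves (4). Moreover,
$$\mathcal E_n=\|y_n-u\|^2+2\langle x_{n+1}-y_n,y_n-u\rangle+\theta\Delta_n^2\ge(1-\theta)\|y_n-u\|^2. \tag{6}$$

Next we sum $2\lambda_n\langle d_n-Du,y_n-u\rangle$ over $I_k$. The terms other than the anchor give
$$2\Lambda_k\langle Dw_k-Du,w_k-u\rangle-\mathcal C_k+\mathcal C_{k-1}+2\Lambda_{k-1}\langle Dw_{k-1}-Dw_{k-2},w_k-w_{k-1}\rangle .$$
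The anchor gives $2\kappa V_k+2\kappa\langle w_k-w_{k-1},w_k-u\rangle$. Since $D$ is monotone and Lipschitz continuous, the whole sum is at least
$$\mathcal C_{k-1}-\mathcal C_k-2L\Lambda_{k-1}\varrho_{k-1}\varrho_k+\kappa\big(2V_k+\varrho_k^2+\|w_k-u\|^2-\|w_{k-1}-u\|^2\big). \tag{7}$$

Under $(S_1)$ we have $2L\Lambda_{k-1}\varrho_{k-1}\varrho_k\le c(\varrho_{k-1}^2+\varrho_k^2)$, so (4) and (7) give (5). The lower bound on $\mathcal F_k$ follows from (6) and $|\mathcal C_k|\le c\varrho_k^2+c\|w_k-u\|^2$.

Under $(S_0)$ we have $2L\Lambda_{k-1}\varrho_{k-1}\varrho_k\le c(X_{k-1}^2+X_k^2)$. Summation by parts gives
$$w_k-y_{n_{k-1}}=\sum_{n\in I_k}t_n(y_n-y_{n-1}),\qquad y_{n_k}-w_k=\sum_{n\in I_k}(1-t_n)(y_n-y_{n-1}).$$
The coefficients in these two sums add up to $\bar n_k-n_{k-1}$ and $n_k-\bar n_k$, respectively. By the Cauchy–Schwarz inequality,
$$X_k^2\le U_{k-1}+\Sigma_k-U_k,\qquad\|y_{n_k}-w_k\|^2\le m_{k+1}U_k. \tag{8}$$
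The first inequality, together with (4) and (7), gives (5). The second gives
$$|\mathcal C_k|\le2cX_k\big(\|y_{n_k}-u\|+\sqrt{U_k}\big)\le cX_k^2+2c\|y_{n_k}-u\|^2+2cU_k .$$
Hence $\mathcal F_k\ge(1-\theta-2c)\mathcal D_k$. ∎

**Theorem 6.** *Assume $(H_{fitz})$ and either $(S_0)$ or $(S_1)$. Then Algorithm 2 has the following properties.*

*(a) $x_n-y_n\to0$, and $(\|y_n-u\|)$ converges for every solution $u$ of (1).*

*(b) The averages $(z_N)$ converge weakly to a solution of (1), and*
$$\sup_N\tau_N\langle u^*,z_N-u\rangle<\infty\qquad\forall(u,u^*)\in\operatorname{Gr}(A+D+N_C). \tag{9}$$

*(c) If $A$ is strongly monotone, then $(x_n)$ and $(y_n)$ converge strongly to the unique solution.*

*Proof.* (a) Take $u^*=0$ in Lemma 5. By Lemma 2, $(\mathcal F_k)$ converges, $\sum_k\mathcal G_k<\infty$ and $\sum_nR_n<\infty$. Hence $\Delta_n\to0$ and $x_n-y_n\to0$, and the sequences $(\mathcal D_k)$ and $(\mathcal E_{n_k})$ are bounded. Under $(S_0)$ we get $U_k,X_k\to0$, using (8). Under $(S_1)$ we get $\varrho_k,V_k\to0$. In both cases $(\Lambda_k)$ is bounded and $\Lambda_k\varrho_k\to0$. Also $\Lambda_k\|w_{k-1}-u\|$ is bounded; under $(S_0)$ this uses the second inequality in (8).

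Let $M_k=\max_{n\in I_k}\|y_n-u\|$. Sum (4) over an initial part of $I_k$ and use
$$2\langle y_n-w_{k-1},y_n-u\rangle\ge-\|w_{k-1}-u\|^2.$$
This gives
$$\tfrac12M_k^2\le\mathcal E_{n_{k-1}}+\kappa\|w_{k-1}-u\|^2+2L\big(\Lambda_k\|w_{k-1}-u\|+\Lambda_{k-1}\varrho_{k-1}\big)M_k+2\sum_{n\in I_k}\varepsilon_n(p).$$
Thus $(y_n)$ is bounded. Consequently $\mathcal E_n-\|y_n-u\|^2\to0$ and $\mathcal F_k-\mathcal D_k\to0$, so $(\mathcal D_k)$ converges.

Under $(S_0)$ we also have $\Lambda_k\to0$. Indeed, $m_k+m_{k+1}\ge|I_k|+1$ implies $m_km_{k+1}\ge|I_k|$. For large $k$ it follows that
$$\Lambda_k^4\le\Lambda_k^2|I_k|\sum_{n\in I_k}\lambda_n^2\le(c\eta)^2\sum_{n\in I_k}\lambda_n^2\to0.$$
In both cases, therefore,
$$\sum_{n\in I_k}\lambda_n\|d_n-Dy_n\|\le(L\Lambda_k+\kappa)\big(\sqrt{V_k}+\varrho_k\big)+L\Lambda_{k-1}\varrho_{k-1}\to0 .$$
By (4) and the monotonicity of $D$, uniformly in $n\in I_k$,
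$$\|y_{n_k}-u\|^2-o(1)\le\|y_n-u\|^2\le\|y_{n_{k-1}}-u\|^2+o(1).$$
The two outer terms differ by $o(1)$, because $(\mathcal D_k)$ converges and $\kappa\varrho_k\to0$. If $\kappa=1$, averaging over $I_k$ and using $V_k\to0$ gives $\|w_k-u\|^2=\|y_{n_k}-u\|^2+o(1)$. In both cases we obtain $\|y_n-u\|^2\to\lim_k\mathcal D_k/(1+\kappa)$.

(b) Summing (5) and using $\mathcal F_k\ge0$ proves (9) along $N=n_k$. Since $(y_n)$ and $(\Lambda_k)$ are bounded, (9) holds along all $N$. Every weak cluster point $z$ of $(z_N)$ thus satisfies $\langle u^*,u-z\rangle\ge0$ on the graph of $A+D+N_C$. This operator is maximally monotone by [4, Corollary 24.4], so $z$ solves (1). Lemma 1 now applies.

(c) With $\gamma>0$ we have $\sum_n\lambda_n\|y_n-u\|^2<\infty$. Since $\sum_n\lambda_n=\infty$, the limit in (a) is zero. ∎

**Corollary 7.** *Let $\lambda_n\asymp n^{-q}$ with $1/2<q<1$, and assume $(H_{fitz})$ and (2). Then the blocks can be chosen, depending only on $(\lambda_n)$, $(\beta_n)$, $\eta$ and $\mu$, so that Theorem 6 applies and the first $N$ iterations use*

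- *$O(N^{1-q/2})$ evaluations of $D$ if $\kappa=0$;*
- *$O(N^{1-q})$ evaluations of $D$ if $\kappa=1$.*

*In both cases $\Lambda_{k-1}/\Lambda_k$ is bounded.*

*Proof.* For $\kappa=0$ take $|I_k|=\lceil\epsilon(1+n_{k-1})^{q/2}\rceil$. Then $n_k/n_{k-1}\to1$ and $|I_{k+1}|/|I_k|\to1$, so $\Lambda_{k-1}/\Lambda_k$ is bounded. Since $m_k\le|I_{k-1}|+|I_k|$,
$$\limsup_k\Lambda_k\sqrt{m_km_{k+1}}\le2\epsilon^2\sup_nn^q\lambda_n .$$
Hence $(S_0)$ holds for small $\epsilon>0$. The number of blocks up to $N$ is $O(\sum_{n\le N}n^{-q/2})$.

For $\kappa=1$ take $|I_k|=\lceil\epsilon(1+n_{k-1})^{q}\rceil$. Then $\limsup_k\Lambda_k\le\epsilon\sup_nn^q\lambda_n$, and the same argument applies. ∎

## 4 A lower bound for all bounded linear extrapolation rules

Throughout this section $\lambda_n\asymp n^{-q}$ with $1/2<q<1$. In particular, $\tau_N\asymp N^{1-q}$.

A *bounded linear extrapolation rule* has evaluation times $0=n_0\le n_1\le\cdots$, which are integers tending to infinity. After iteration $n_k$ it evaluates $D$ at a point $w_k$. The points $w_k$ and the vectors $d_n$ of Algorithm 1 are given by
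$$w_k=\sum_{r=0}^{n_k}e_{k,r}\,y_r+\sum_{l<k}f_{k,l}\,Dw_l,\qquad d_n=\sum_{k:\,n_k<n}c_{n,k}\,Dw_k .$$
The coefficients are real, and there is $K\geq1$ such that, for all $k$ and $n$,
$$\sum_re_{k,r}=\sum_kc_{n,k}=1,\qquad\max\Big\{\sum_r|e_{k,r}|,\ \sum_l|f_{k,l}|,\ \sum_k|c_{n,k}|\Big\}\le K .$$
The times and coefficients may depend on $(\lambda_n)$, $(\beta_n)$, $\eta$ and $\mu$, but not otherwise on the problem or on $y_0$. The number of evaluations available in the first $N$ iterations is
$$\nu(N)=\#\{k:n_k<N\}.$$

This class contains the rule of [19] and the rule of Corollary 7 with $\kappa=0$. It also allows reflected evaluation points, extragradient look-ahead points, delays, and averages over the whole past.

Call a rule *stable* if $(z_N)$ is bounded for every starting point and every instance of Problem 1, with the given $\eta$, in which $\mathcal H$ is separable, $B=0$ and $0\in\operatorname{zer}(A+D)$. Such instances satisfy $(H_{fitz})$ for every $(\beta_n)$. We shall prove that a stable rule has $\liminf_N\nu(N)/N^{1-q/2}>0$.

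Suppose that $D$ is multiplication by $b\in\mathbb C$, with $|b|\le\ell_0:=\min\{L,1/(2K)\}$. Then $w_k=\sum_re_{k,r}(b)y_r$, where the rows of coefficients satisfy $e_k(b)=e_k+b\sum_{l<k}f_{k,l}e_l(b)$. Induction gives $\|e_k(b)\|_1\le2K$ and $\|e_k(b)-e_k\|_1\le2K^2|b|$. Hence
$$d_n=b\sum_{r<n}g_{n,r}(b)y_r,\qquad g_{n,r}(b)=\sum_kc_{n,k}e_{k,r}(b).$$
The numbers $g_{n,r}:=g_{n,r}(0)$ are real. With $\Gamma=2K^3$ we have
$$\sum_r|g_{n,r}(b)|\le\Gamma,\qquad\sum_r|g_{n,r}(b)-g_{n,r}|\le\Gamma|b|,\qquad\sum_rg_{n,r}=1. \tag{10}$$
Moreover,
$$g_{n,r}=0\quad\text{for } r>\hat n:=\max\{n_k:n_k<n\}. \tag{11}$$

For $0\le m<N$ and $\operatorname{Re}a\geq0$, consider the scalar recursion
$$v_m=1,\qquad(1+\lambda_na)v_n=v_{n-1}-\lambda_nb\sum_{r\in\mathcal I(m,n)}g_{n,r}(b)v_r\quad(n>m). \tag{12}$$
Here $\mathcal I(0,n)=\{0,\dots,n-1\}$, and $\mathcal I(m,n)=\{m+1,\dots,n-1\}$ for $m\ge1$. For $m=0$ this is a run of the algorithm. For $m\ge1$ it is the response to a unit impulse at step $m+1$. Put
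$$W_{m,N}(a,b)=\sum_{n=m+1}^N\lambda_nv_n .$$

The first lemma contains the construction of the examples.

**Lemma 8.** *If the rule is stable, there is $M_0\ge1$ such that, for all $\omega\in\mathbb R$, $\ell\in[-\ell_0,\ell_0]$ and $N\geq1$,*
$$|W_{0,N}(i\omega,i\ell)|\le M_0\tau_N,\qquad|W_{m,N}(\tau_N^{-1}+i\omega,i\ell)|\le M_0N^5\quad(1\le m<N).$$

*Proof.* A Hilbert direct sum of maximally monotone operators that vanish at $0$ is maximally monotone on its natural domain. Indeed, their resolvents are nonexpansive and fix $0$, so they define a resolvent on the whole sum.

Suppose that the first bound fails for every $M_0$. Choose $(N_j,\omega_j,\ell_j)$ with $|W_{0,N_j}(i\omega_j,i\ell_j)|\ge j^2\tau_{N_j}$. On $\ell^2(\mathbb C)$ take
$$A=\operatorname{diag}(i\omega_j),\qquad D=\operatorname{diag}(i\ell_j),\qquad B=0,\qquad y_0=(1/j)_{j\geq1}.$$
Then $\|z_{N_j}\|\ge j$, which contradicts stability.

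Suppose that the second bound fails for every $M_0$. For each $j\geq1$ choose $(m,N,\omega,\ell)$, depending on $j$, such that
$$|W_{m,N}(\alpha+i\omega,i\ell)|\ge j^2N^5,\qquad\text{where }\alpha=1/\tau_N.$$
Put
$$s_n=\frac1j\prod_{r=1}^n(1+\alpha\lambda_r)^{-1},\qquad\phi(s)=\alpha\operatorname{dist}\big(s,\mathbb R\setminus(s_{m+2},s_m)\big).$$
On $\mathbb R\times\mathbb C$ define
$$A_j(s,v)=\big(\alpha s,\ (\alpha+i\omega)v-\phi(s)\big),\qquad D_j(s,v)=(0,\ i\ell v).$$
The function $\phi$ is $\alpha$-Lipschitz and $\phi(0)=0$. Hence $A_j$ is monotone and continuous, so it is maximally monotone, and $A_j0=0$.

Run the algorithm on this space with $B=0$, starting from $(1/j,0)$. The first coordinate of $y_n$ is $s_n$, and $\phi(s_n)=0$ unless $n=m+1$. The second coordinate therefore vanishes for $n\le m$. For $n>m$ it equals $\chi v_n$, with $v_n$ from (12) and
$$\chi=\lambda_{m+1}\phi(s_{m+1})=\lambda_{m+1}\alpha^2\min\{\lambda_{m+1}s_{m+1},\lambda_{m+2}s_{m+2}\}.$$
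Each of $\alpha$, $\lambda_{m+1}$, $\lambda_{m+2}$ is at least a fixed multiple of $1/N$. Also $js_{m+2}\ge\exp(-\tau_{N+1}/\tau_N)$, which is bounded away from zero. The second coordinate of $z_N$ thus has modulus
$$\alpha\chi\,|W_{m,N}|\ge\frac{c_0}{jN^5}|W_{m,N}|\ge c_0j,$$
with $c_0>0$ independent of $j$. The starting points are square summable in $j$, so the direct sum of these instances contradicts stability. ∎

Let $t_{n,r}=\tau_{n-1}-\tau_r$ be the age of $y_r$ at step $n$. Define
$$G_{m,N}(\zeta)=\sum_{n=m+1}^N\lambda_n\sum_{r=0}^{n-1}g_{n,r}e^{-\zeta t_{n,r}} .$$
We shall show that $G_{m,N}$ is almost real on a long segment of the ray $\arg\zeta=\pi/4$. We use the following comparison with an integral several times: if $0\le t_1<t_2<\cdots$ have gaps at most $\bar\lambda$, then
$$\sum_j(t_{j+1}-t_j)e^{-\gamma t_j}\le e^{\gamma\bar\lambda}/\gamma\qquad(\gamma>0). \tag{13}$$

**Lemma 9.** *Fix $0\le m<N$, and put*
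$$T=\tau_N-\tau_m,\qquad V=\sum_{m<n\le N}\lambda_n^2,\qquad\bar\lambda=\max_{m<n\le N}\lambda_n.$$
*Let $0\le\alpha\le1/T$ and $M\ge T$. Assume that $|W_{m,N}(\alpha+i\omega,i\ell)|\le M$ for all $\omega\in\mathbb R$ and $\ell\in[-\ell_0,\ell_0]$. Then, for every $\gamma>0$,*
$$\big|\operatorname{Im}G_{m,N}((1+i)\gamma)\big|\le K_1T\big(\delta^{1/3}+\bar\lambda\gamma\big),\qquad\delta:=\frac{\log(3+M\gamma)+V\gamma^2}{T\min\{1,\gamma\}},$$
*where $K_1$ depends only on $\Gamma$ and $\ell_0$.*

*Proof.* All implicit constants depend only on $\Gamma$ and $\ell_0$. Put $\zeta_0=(1+i)\gamma$. Since $|G_{m,N}(\zeta_0)|\le\Gamma T$, we may assume that $\delta$ and $\bar\lambda\gamma$ are smaller than any fixed constant. Put
$$\epsilon=\delta^{1/3},\qquad\ell=\epsilon\min\{1,\gamma\}\le\ell_0,\qquad Q=\log(3+M\gamma)+V\gamma^2 .$$
Then
$$1\le Q=\epsilon^2\ell T,\qquad\gamma T\ge1/\delta. \tag{14}$$
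Choose $b=\pm i\ell$ so that $-\operatorname{Re}(bG_{m,N}(\zeta_0))=\ell\,|\operatorname{Im}G_{m,N}(\zeta_0)|$.

In (12) substitute $a=-\zeta$ and $Y_n=P_{m,n}v_n$, where $P_{r,n}(\zeta)=\prod_{j=r+1}^n(1-\lambda_j\zeta)$. We obtain
$$Y_m=1,\qquad Y_n=Y_{n-1}-\lambda_nb\sum_{r\in\mathcal I(m,n)}g_{n,r}(b)P_{r,n-1}Y_r. \tag{15}$$
Thus each $Y_n$ extends to a polynomial in $\zeta$, and so does
$$F(\zeta):=P_{m,N}(\zeta)W_{m,N}(-\zeta,b)=\sum_{n=m+1}^N\lambda_nP_{n,N}Y_n .$$
We estimate $|F(\zeta_0)|$ from both sides.

*(a) Upper estimate.* We have
$$|1-\lambda\zeta|\le\exp\big(-\lambda\operatorname{Re}\zeta+\lambda^2|\zeta|^2/2\big). \tag{16}$$
For $\operatorname{Re}\zeta\ge-\alpha$ let $E_n=\exp\sum_{j=m+1}^n(\alpha\lambda_j+\lambda_j^2|\zeta|^2/2)$. Then $|P_{r,n}|\le E_n/E_r$. Induction in (15) gives $|Y_n|\le E_ne^{\Gamma\ell(\tau_n-\tau_m)}$. The entire function $\Phi(\zeta)=\gamma F(\zeta)e^{V\zeta^2/2}$ therefore satisfies
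$$|\Phi(\zeta)|\le\gamma T\exp\big(1+V(\operatorname{Re}\zeta)^2+\Gamma\ell T\big)\qquad(\operatorname{Re}\zeta\ge-\alpha).$$
On the line $\operatorname{Re}\zeta=-\alpha$, the assumption and $V\le T^2$ give $|\Phi|\le e^2\gamma M$.

Apply Lemma 3(1) on the strip $-\alpha\le\operatorname{Re}\zeta\le\gamma/\epsilon$. Since $\alpha\le\gamma$, the right edge has weight at most $2\epsilon$ at $\operatorname{Re}\zeta=\gamma$. Also $|e^{V\zeta_0^2/2}|=1$. Using (14), we get
$$\log|\gamma F(\zeta_0)|\le\log(e^2\gamma M)+2\epsilon\Big(\log(\gamma T)+1+\frac{V\gamma^2}{\epsilon^2}+\Gamma\ell T\Big)=O(\epsilon\ell T). \tag{17}$$

*(b) Lower estimate.* From now on $\zeta=\zeta_0$. We may assume $\bar\lambda\gamma\le1/2$ and $\epsilon\le1/(8\Gamma)$. Then (16) gives $|P_{r,n}|\le e^{-\gamma(\tau_n-\tau_r)/2}$ for $m\le r\le n\le N$. We claim that $Y_n\neq0$ and
$$Y_n=(1-\lambda_nbh_n)Y_{n-1},\qquad h_n:=\sum_{r\in\mathcal I(m,n)}g_{n,r}(b)P_{r,n-1}\frac{Y_r}{Y_{n-1}},\qquad|h_n|\le\Gamma .$$
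Suppose that this holds up to index $n$. Let $m\le r\le n$ and $t=\tau_n-\tau_r$. Since $\Gamma\ell\bar\lambda\le1/2$, we have $|Y_r/Y_n-1|\le e^{2\Gamma\ell t}-1$. Since $2\Gamma\ell\le\gamma/4$, it follows that
$$\Big|P_{r,n}\frac{Y_r}{Y_n}\Big|\le1,\qquad|P_{r,n}|\,\Big|\frac{Y_r}{Y_n}-1\Big|\le2\Gamma\ell te^{-\gamma t/4}=O(\epsilon). \tag{18}$$
The first bound and (15) prove the claim for $n+1$.

Next, $|1-\lambda\zeta_0-e^{-\lambda\zeta_0}|\le\lambda^2\gamma^2$. Replacing the factors of $P_{r,n}$ one at a time gives
$$|P_{r,n}-e^{-\zeta_0t}|\le2\bar\lambda\gamma^2te^{-\gamma t/2}=O(\bar\lambda\gamma).$$
Together with (10) and (18), this yields
$$h_n=\sum_{r\in\mathcal I(m,n)}g_{n,r}e^{-\zeta_0t_{n,r}}+O(\epsilon+\bar\lambda\gamma).$$
The indices missing from $\mathcal I(m,n)$ satisfy $r\le m$. By (13) and (14), their total contribution to $G_{m,N}(\zeta_0)$ is $O(1/\gamma)=O(\delta T)$. Summing the expansions
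$$\log|1-\lambda_nbh_n|=-\lambda_n\operatorname{Re}(bh_n)+O(\lambda_n^2\ell^2),$$
we obtain
$$\log|Y_N|=\ell\,|\operatorname{Im}G_{m,N}(\zeta_0)|+O\big((\epsilon+\bar\lambda\gamma)\ell T\big). \tag{19}$$

Finally, $\zeta_0\lambda_nP_{n,N}=P_{n,N}-P_{n-1,N}$. Use this identity, (18), (13) and $te^{-\gamma t/4}\le8\gamma^{-1}e^{-\gamma t/8}$ to get
$$\frac{F(\zeta_0)}{Y_N}=\frac{1-P_{m,N}}{\zeta_0}+O\Big(\frac{\ell}{\gamma^2}\Big).$$
Here $|P_{m,N}|\le e^{-1/(2\delta)}$, $|\zeta_0|=\sqrt2\gamma$ and $\ell/\gamma\le\epsilon$. For small $\delta$ we conclude that $|\gamma F(\zeta_0)|\ge|Y_N|/2$.

Combine this with (17) and (19), note that $\log2\le\epsilon\ell T$ by (14), and divide by $\ell$. ∎

Now let
$$\psi(s)=\frac4\pi\int_s^\infty e^{-t}\,\frac{\sin t}{t}\,dt,\qquad S_{m,N}(\gamma)=\sum_{n=m+1}^N\lambda_n\sum_{r=0}^{n-1}g_{n,r}\psi(\gamma t_{n,r}).$$
We have $\psi(0)=1$ and $|\psi(s)|\le2e^{-s}$ for $s\geq0$. Thus $S_{m,N}(\gamma)$ measures the signed weight that the rule gives to iterates of age $O(1/\gamma)$. Differentiation gives
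$$\gamma S_{m,N}'(\gamma)=\frac4\pi\operatorname{Im}G_{m,N}((1+i)\gamma). \tag{20}$$
The next lemma shows that, for a stable rule with few evaluations, this weight is negligible up to ages comparable to the length of the run.

**Lemma 10.** *Let the rule be stable. Then there is a function $\vartheta$, with $\vartheta(R)\to0$ as $R\to\infty$, that has the following property. If $N\to\infty$ along a sequence on which $\nu(N)=o(N^{1-q/2})$, and if $\gamma_N\tau_N\to R\in(0,\infty)$, then along this sequence*
$$\limsup_N\frac{|S_{0,N}(\gamma_N)|}{\tau_N}\le\vartheta(R).$$

*Proof.* Fix $\sigma,\epsilon\in(0,1/2)$, and put
$$m=\lceil\sigma N\rceil,\qquad\gamma'=\tau_N^{-1/2},\qquad\gamma''=\epsilon N^{q/2}.$$
For large $N$ we have $\gamma_N<\gamma'<\gamma''$. We make four estimates.

First apply Lemma 9 on the window $(0,N]$, with $\alpha=0$ and $M=M_0\tau_N$ from Lemma 8. Here $V$ and $\bar\lambda$ are bounded. Integrating (20) and substituting $s=\gamma\tau_N$ gives
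$$\limsup_N\frac{|S_{0,N}(\gamma_N)-S_{0,N}(\gamma')|}{\tau_N}\le\vartheta(R):=K_2\int_R^\infty\Big(\frac{\log(3+M_0s)}{s}\Big)^{1/3}\frac{ds}s ,$$
for a constant $K_2$.

Second, (10) gives
$$|S_{0,N}(\gamma')-S_{m,N}(\gamma')|\le2\Gamma\tau_m\le K_3\sigma^{1-q}\tau_N$$
for large $N$, with $K_3$ independent of $\sigma$.

Third, apply Lemma 9 on the window $(m,N]$, with $\alpha=1/\tau_N$ and $M=M_0N^5$. With constants that may depend on $\sigma$, we have $T\asymp\tau_N$, $\bar\lambda=O(N^{-q})$ and $V\le\bar\lambda T$. Hence
$$\delta=O\big(\tau_N^{-1/2}\log N+N^{-q}(\gamma+\gamma^2)\big)\qquad(\gamma'\le\gamma\le\gamma'').$$
Since $\log(\gamma''/\gamma')=O(\log N)$, integrating (20) gives
$$\limsup_N\frac{|S_{m,N}(\gamma')-S_{m,N}(\gamma'')|}{\tau_N}\le K_\sigma\,\epsilon^{2/3}.$$

Fourth, the index $\hat n$ in (11) takes at most $\nu(N)$ values for $n\le N$. Applying (13) once for each value gives
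$$|S_{m,N}(\gamma'')|\le2\Gamma\sum_{n=m+1}^N\lambda_ne^{-\gamma''(\tau_{n-1}-\tau_{\hat n})}\le\frac{2\Gamma e^{\bar\lambda\gamma''}\nu(N)}{\epsilon N^{q/2}}=o(\tau_N).$$

Add the four estimates. Then let $\epsilon\to0$, and afterwards $\sigma\to0$. ∎

We can now prove the main result.

**Theorem 11.** *Let $\lambda_n\asymp n^{-q}$ with $1/2<q<1$, let $(\beta_n)$ be any positive sequence, and let $\eta,\mu>0$. Consider Algorithm 1 with a bounded linear extrapolation rule such that*
$$\liminf_{N\to\infty}\frac{\nu(N)}{N^{1-q/2}}=0 .$$
*Then there are an instance of Problem 1 in a separable Hilbert space, satisfying $(H_{fitz})$, and a starting point for which $(z_N)$ is unbounded. In particular, $(z_N)$ does not converge weakly.*

*Proof.* Suppose that the rule is stable. Let $N\to\infty$ along a sequence on which $\nu(N)=o(N^{1-q/2})$. We reach a contradiction in three steps.

*(a) A limit kernel.* Let $\mathcal T_x=\{(t,s):0\le s\le t\le x\}$. On $\mathcal T_1$ define the signed measures
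$$\mathfrak m_N=\sum_{n=1}^N\frac{\lambda_n}{\tau_N}\sum_{r=0}^{n-1}g_{n,r}\,\delta_{(\tau_{n-1}/\tau_N,\ \tau_r/\tau_N)},$$
where $\delta_{(t,s)}$ is a unit point mass. By (10), for every interval $I$,
$$|\mathfrak m_N|(\{t\in I\})\le\Gamma\big(|I|+\sup_n\lambda_n/\tau_N\big).$$
Pass to a subsequence on which $\mathfrak m_N\to\mathfrak m$ and $|\mathfrak m_N|\to\mathfrak p$ in the weak-star sense. Then $|\mathfrak m|\le\mathfrak p$, and the first marginal of $\mathfrak p$ has density at most $\Gamma$. Therefore
$$\int_{\mathcal T_x}f\,d\mathfrak m_N\to\int_{\mathcal T_x}f\,d\mathfrak m$$
for every continuous $f$ and every $x\in[0,1]$. Taking $f=1$ gives $\mathfrak m(\mathcal T_x)=x$.

Fix $x\in(0,1]$, and let $N'$ be the largest $n\le N$ with $\tau_{n-1}\le x\tau_N$. Then $\tau_{N'}/\tau_N\to x$. Hence $N'\asymp N$, and $\nu(N')=o\big((N')^{1-q/2}\big)$. By Lemma 10,
$$\Big|\int_{\mathcal T_x}\psi(R(t-s))\,d\mathfrak m\Big|=\lim_N\frac{|S_{0,N'}(R/\tau_N)|}{\tau_N}\le\vartheta(Rx).$$
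Letting $R\to\infty$ gives $\mathfrak m(\mathcal T_x\cap\{s=t\})=0$. This holds for every $x$, so
$$|\mathfrak m|(\{s=t\})=0. \tag{21}$$

*(b) An entire function.* On $C([0,1];\mathbb C)$ define
$$(\mathcal Kf)(x)=\int_{\mathcal T_x}f(s)\,d\mathfrak m(t,s).$$
For $R>0$ put $\rho_R(x)=\int_{\mathcal T_x}e^{-R(t-s)}\,d|\mathfrak m|$. This function is nondecreasing and Lipschitz continuous, and $\rho_R(0)=0$. On $\mathcal T_x$ we have
$$e^{Rs}\rho_R(s)^j\le e^{Rx}e^{-R(t-s)}\rho_R(t)^j.$$
Induction on $j$ therefore gives
$$|(\mathcal K^jf)(x)|\le\|f\|_\infty\,e^{Rx}\frac{\rho_R(x)^j}{j!}.$$
Hence, for every $\xi\in\mathbb C$, the equation $u=1-\xi\mathcal Ku$ has the unique continuous solution $u_\xi=\sum_{j\geq0}(-\xi)^j\mathcal K^j1$. The function $Z(\xi)=\int_0^1u_\xi(x)\,dx$ is entire, and
$$|Z(\xi)|\le e^{R+\rho_R(1)|\xi|},\qquad Z'(0)=-\int_0^1\mathfrak m(\mathcal T_x)\,dx=-\frac12 .$$
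By (21), $\rho_R(1)\to0$ as $R\to\infty$. Thus $Z$ satisfies the growth condition of Lemma 3(2).

*(c) The contradiction.* Fix $\xi\in i\mathbb R$. For large $N$, solve (12) with $m=0$, $a=0$ and $b=\xi/\tau_N$. Let $u^N$ be the piecewise linear function with $u^N(\tau_n/\tau_N)=v_n$. By (10), these functions are bounded by $e^{\Gamma|\xi|}$ and have a common Lipschitz constant. Summing (12) and using (10) again gives
$$u^N(x)=1-\xi\int_{\mathcal T_x}u^N(s)\,d\mathfrak m_N(t,s)+O(1/\tau_N).$$
By the Arzelà–Ascoli theorem and the uniqueness in (b), $u^N\to u_\xi$ uniformly. Lemma 8 now yields
$$|Z(\xi)|=\lim_N\frac{|W_{0,N}(0,\xi/\tau_N)|}{\tau_N}\le M_0 .$$
So $Z$ is bounded on the imaginary axis, and Lemma 3(2) shows that it is constant. This contradicts $Z'(0)=-1/2$. The rule is therefore not stable, which proves the theorem. ∎

**Remark 12.**

1. Under (2), Corollary 7 and Theorem 11 show that $N^{1-q/2}\asymp\sum_{n\le N}\sqrt{\lambda_n}$ is the optimal order for bounded linear rules. The anchored scheme shows that this order is not a bound for arbitrary methods.
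2. The examples have $B=0$, so they work for every choice of $(\beta_n)$. Taking the product with any other instance that satisfies $(H_{fitz})$ gives examples in which the penalty is active.
3. The proof does not cover adaptively chosen times or coefficients, unbounded absolute sums, or the endpoint $q=1$.
4. The anchored count $N^{1-q}$ is optimal among linear schemes with predetermined coefficients that retain (9). This is the classical polynomial argument of Nemirovsky [14]. Take $A=B=0$, and let $D$ be multiplication by $i\ell$ on the square integrable complex functions of $\ell\in[-L,L]$. Such a scheme gives $z_N=p_N(D)y_0$, with $p_N(0)=1$ and $\deg p_N\le\nu(N)$. If (9) holds for all $y_0$, the uniform boundedness principle gives $\max_{|\ell|\le L}|\ell p_N(i\ell)|=O(1/\tau_N)$. Bernstein's inequality at $\ell=0$ then gives $\nu(N)=\Omega(\tau_N)$.

## 5 Compositions with linear operators and TV-based image inpainting

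Consider the inclusion
$$0\in Ax+\sum_{i=1}^mL_i^*B_iL_ix+Dx+N_C(x),$$
where the $B_i$ are maximally monotone and the $L_i$ are bounded and linear. In [19, Section 5] it is written as Problem 1 on a product space, with
$$\tilde A=A\times B_1^{-1}\times\dots\times B_m^{-1},\qquad\tilde B(x,v)=(Bx,0),$$
$$\tilde D(x,v)=\Big(Dx+\sum_iL_i^*v_i,\,-L_1x,\dots,-L_mx\Big).$$
The operators $D$, $L_i$ and $L_i^*$ occur only in $\tilde D$. Suppose that $\lambda_n\asymp n^{-q}$ with $1/2<q<1$, and that the product problem satisfies $(H_{fitz})$ and (2). By Corollary 7, each of these operators needs to be applied only $O(N^{1-q/2})$ times in $N$ iterations, or $O(N^{1-q})$ times with the anchor.

In the inpainting model of [19, Section 7], $B$ only masks the residual at the known pixels, and $\mu=1$. The operator $\tilde D$ contains the discrete gradient and its adjoint. The hypotheses hold for $\beta_n=n^{3/4}$ and $\lambda_n=cn^{-3/4}$ with $0<c<1/2$. The averages then converge with $O(N^{5/8})$ applications of the discrete gradient and its adjoint, or $O(N^{1/4})$ with the anchor. The value $c=0.9\cdot2^{-3/4}\approx0.535$ used in that experiment lies slightly outside (2), so neither [19] nor Corollary 7 covers it.

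Theorem 11 is a worst-case statement over Problem 1. We do not claim it for a fixed finite dimension, or for the subclass in which $A$ is a subdifferential.
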